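# Pay or Play without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pay or play game, each player either pays a fixed cost or plays at a cost that depends on who else plays. Oren, Schapira and Tennenholtz proved that a semi-strong equilibrium exists when one player's participation never lowers another's cost. We study arbitrary costs. A semi-strong Nash equilibrium still exists unless some strongly connected component of the interaction graph contains both a cycle of helpful influences and a cycle with an odd number of harmful ones. For classes of games specified by the permitted influences between types of players, this condition is exact, and deciding existence is NP-hard in every class that violates it. With a mediator, no condition is needed. Every game has a correlated equilibrium that is semi-strong in an interim sense: deviators pool their recommendations, and each must beat the cost he expected from his own recommendation. For Nash equilibria this notion coincides with the original one. We show that existence fails for two natural variants of it.

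## 1 Introduction

An equilibrium is more convincing when it survives deviations by groups as well as by individuals. Semi-strong equilibrium asks for resilience against the group deviations that are credible: those in which every deviator gains and none wants to break the agreement. Even this requirement is too much for general games. The main theorem of Oren, Schapira and Tennenholtz [10] shows that it can be met in *pay or play* games, where every Nash equilibrium is semi-strong.

Their theorem assumes that additional participants can only raise the cost of playing. Many participation decisions violate this assumption. A firm entering a market is hurt by competitors and helped by suppliers, and a platform user benefits from other users until the platform becomes congested. We ask how far existence extends when the fixed-cost option is kept and monotonicity is dropped.

**A Game-Theoretic Formulation.** Player $j$ *helps* player $i$ if $j$'s participation sometimes lowers $i$'s cost of playing, and *harms* $i$ if it sometimes raises it. These relations form a directed graph with two kinds of arcs. A cycle is *helping* if all its arcs are help arcs, and *odd* if it has an odd number of harm arcs. A strongly connected component is *conflicted* if it contains both a helping cycle and an odd cycle. The games of [10] are those with no help arcs at all.

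**Our Contributions.** We prove that every game without a conflicted component has a semi-strong Nash equilibrium. If there is no helping cycle, every Nash equilibrium is semi-strong. This contains the main theorem of [10] and its existence corollary.

Our main theorem also covers all remaining games, by means of a mediator who only sends private recommendations. Every game has an *interim semi-strong* correlated equilibrium (Definition 2.2), in which correlation is confined to the conflicted components. The mediator draws a random family of disjoint coalitions and tells their members to play. A fixed point argument chooses the weights of the coalitions.

Next, we show that the graph condition is exact in the following sense. Fix a set of player types and the influences permitted between them, and allow any number of players of each type. A semi-strong Nash equilibrium is guaranteed if and only if this pattern has no conflicted component. For every other pattern, deciding existence is NP-hard even with additive costs. The same boundary holds for coalition-proof Nash equilibrium.

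Finally, we examine the definition used for correlated equilibria. Existence fails if coalitions form before the recommendations are sent. It also fails if deviators measure their gains against the cost of obeying given their pooled information.

**Related Work.** Semi-strong equilibrium appears in Penn, Polukarov and Tennenholtz [12], and it refines coalition-proof equilibrium [2]. The results closest to [10] concern games with strategic substitutes and monotone externalities, studied by Yi [16], Shinohara [14], and Quartieri and Shinohara [13]. They allow larger action sets than we do, but not arbitrary mixtures of help and harm. Milgrom and Roberts [8] obtain coalition-proof equilibria from extremal equilibria of games with strategic complements. Claim 3.4 adapts that idea using the bipartition of balanced signed graphs [6]. Vanelli et al. [15] study Nash equilibria of binary games on signed networks. Papadimitriou and Peng [11] study the complexity of Nash equilibria in directed public goods games, whose best-shot version is a monotone pay or play game.

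Coalitional deviations from correlated equilibria [1] have been studied both before [9] and after [3] recommendations are received. In general games, even a coalition-proof coarse correlated equilibrium can fail to exist [7]. Geffner and Tennenholtz [4] make any Nash equilibrium semi-strong by adding new actions with designed payoffs. Our mediator changes neither actions nor payoffs. Its distribution is the hard-core polymer model of statistical physics [5], and the insertion identity (1) below is standard for that model.

## 2 Model and Preliminaries

Let $N$ be a finite set of players. Player $i$ either pays, at cost $h_i$, or plays, at cost $g_i(A)$, where $A$ is the set of those who play. The functions $g_i$ are arbitrary. The *gain* from playing is

$$u_i(A)=h_i-g_i(A\cup\{i\}),\qquad A\subseteq N.$$

It does not depend on whether $i\in A$. We write $a_j$ for the indicator of $j\in A$, and call the game *additive* if every $u_i$ is affine in these indicators.

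In a mixed profile $p$, the number $p_i$ is the probability that $i$ **plays**, and $u_i(p)$ is his expected gain from playing. His cost is $c_i(p)=h_i-p_iu_i(p)$. Thus $p$ is a Nash equilibrium exactly when $u_i(p)>0$ implies $p_i=1$ and $u_i(p)<0$ implies $p_i=0$.

**Definition 2.1** *A Nash equilibrium $p$ is* semi-strong *if there is no profile $p'\ne p$ such that every player $i$ with $p'_i\ne p_i$ has $c_i(p')<c_i(p)$ and is best-responding in $p'$.*

We require strict gains, as do [4] and the proof in [10]. The printed Definition 4.4 of [10] also counts indifferent deviators. Under that reading, even a game with constant costs would have no semi-strong equilibrium.

A mediator draws a set $A$ from a distribution $\mu$, and privately tells the members of $A$ to play and the others to pay. The distribution is a *correlated equilibrium* if obeying is optimal, that is, if $E[a_iu_i(A)]\ge0$ and $E[(1-a_i)u_i(A)]\le0$ for all $i$.

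Suppose the members of a nonempty set $S$ pool their recommendations and learn that $A\cap S=R$, an event of positive probability. They then face a game $G_{S,R}$ among themselves, in which the set of outsiders who play is distributed as $A\setminus S$ given this event.

**Definition 2.2** *A* deviation *is a mixed Nash equilibrium of some $G_{S,R}$ in which every member's strategy differs from his recommended action. It is* profitable *if every member's cost is strictly below his expected cost under $\mu$ given his own recommendation. A correlated equilibrium with no profitable deviation is* interim semi-strong.

The next claim shows that this extends Definition 2.1. We say that a nonempty set $S$ *blocks* a profile $p$ if $p_i<1$ and $u_i(1_S,p_{-S})>0$ for all $i\in S$.

**Claim 2.3** *A distribution $\mu$ is an interim semi-strong correlated equilibrium if and only if*

* **(I)** *$E[a_iu_i(A)]\ge0$ for every player $i$, and*
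* **(II)** *every nonempty $S$ has a member $i$ with $E[\mathbf 1_{A\cap S=\emptyset}\,u_i(A\cup S)]\le0$.*

*A profile $p$ is a semi-strong Nash equilibrium if and only if it is a Nash equilibrium that no set blocks. This holds if and only if its product distribution satisfies (I) and (II).*

**Proof:** Condition (I) and the singleton cases of (II) are the correlated equilibrium constraints. They imply that player $i$'s expected cost, given either recommendation, is at most $h_i$. In a profitable deviation, each member $i$ therefore has cost below $h_i$. Playing is then strictly better for him than paying, and since he is best-responding, he plays with probability one. His strategy differs from his recommendation, so $R=\emptyset$ and $S$ violates (II).

Conversely, if $S$ violates (II), then $A\cap S=\emptyset$ has positive probability. The profile in which all of $S$ play is an equilibrium of $G_{S,\emptyset}$ with costs below $h_i$, so it is a profitable deviation.

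For a Nash equilibrium $p$ we have $c_i(p)\le h_i$, with equality when $p_i<1$. The same argument shows that the profiles forbidden by Definition 2.1 are exactly the profiles $(1_S,p_{-S})$ with $S$ blocking. Finally, a product distribution is a correlated equilibrium exactly when $p$ is a Nash equilibrium, and its expectation in (II) equals $u_i(1_S,p_{-S})\prod_{j\in S}(1-p_j)$. □

The *interaction graph* has a help arc $j\to i$ if $u_i(A\cup\{j\})>u_i(A)$ for some $A$, and a harm arc $j\to i$ if $u_i(A\cup\{j\})<u_i(A)$ for some $A$. Both may be present. Cycles and walks are directed, and *component* means strongly connected component. Helping cycles, odd cycles and conflicted components are as in the introduction.

## 3 Semi-Strong Equilibria

This section proves our main result.

**Theorem 3.1** *Consider a pay or play game with arbitrary cost functions.*

1. *It has an interim semi-strong correlated equilibrium in which different components receive independent recommendations, and the players within each non-conflicted component receive mutually independent recommendations.*
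2. *If no component is conflicted, it has a semi-strong Nash equilibrium.*
3. *If there is no helping cycle, every Nash equilibrium is semi-strong.*
4. *If there is no odd cycle, a pure semi-strong Nash equilibrium exists and can be found in polynomial time, given access to the values $u_i(A)$.*

We first construct a mediator for an arbitrary game. We then treat the two kinds of components that need no mediator, and combine the pieces.

### 3.1 Existence with a Mediator

A coalition considering entry cares about the outsiders' behavior when all its members are told to pay. Obedience depends on the outsiders' behavior when its members are told to play. Our construction links the two. The outsiders are distributed in the same way when $S$ is selected as a coalition and when all of $S$ is told to pay.

**Theorem 3.2** *Every pay or play game has a distribution satisfying (I) and (II).*

**Proof:** A *packing* is a possibly empty family $F$ of pairwise disjoint nonempty subsets of $N$. Given a weight $\lambda_S\ge0$ for each nonempty $S$, draw a packing with probability proportional to $\prod_{S\in F}\lambda_S$, and let $A$ be its union. The empty packing has weight 1, so this distribution is well defined and continuous in $\lambda$.

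The map $F\mapsto F\cup\{S\}$ is a bijection from the packings whose union misses $S$ to the packings containing $S$. It multiplies weights by $\lambda_S$. Hence, for every function $\varphi$,

$$E_\lambda[\mathbf 1_{S\in F}\,\varphi(A)]=\lambda_S\,E_\lambda[\mathbf 1_{A\cap S=\emptyset}\,\varphi(A\cup S)].\tag{1}$$

Define

$$v_{i,S}(\lambda)=E_\lambda[\mathbf 1_{A\cap S=\emptyset}\,u_i(A\cup S)],\qquad m_S(\lambda)=\min_{i\in S}v_{i,S}(\lambda).$$

Fix $\Lambda>0$. On the cube of weight vectors with entries in $[0,\Lambda]$, consider the continuous map

$$\lambda_S\longmapsto\min\{\Lambda,\max\{0,\lambda_S+m_S(\lambda)\}\}.$$

By Brouwer's theorem it has a fixed point $\lambda$. At this point, $m_S<0$ implies $\lambda_S=0$, and $m_S>0$ implies $\lambda_S=\Lambda$.

The first implication gives $\lambda_Sv_{i,S}\ge0$ for all $i\in S$. A player in $A$ belongs to exactly one member of $F$, so (1) yields

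$$E_\lambda[a_iu_i(A)]=\sum_{S\ni i}E_\lambda[\mathbf 1_{S\in F}\,u_i(A)]=\sum_{S\ni i}\lambda_Sv_{i,S}\ge0.$$

Thus (I) holds.

If $m_S>0$, the second implication and (1) with $\varphi=1$ give $\Pr_\lambda[A\cap S=\emptyset]\le1/\Lambda$. With $U=\max_{i,A}|u_i(A)|$, it follows that $m_S\le U/\Lambda$ for every $S$.

Let $\Lambda\to\infty$, and pass to a subsequence along which the distribution of $A$ converges to some $\mu$. The expectations in (I) and the quantities $m_S$ are continuous functions of that distribution. Hence $\mu$ satisfies (I), and it has $m_S\le0$ for every $S$, which is (II). □

### 3.2 Sufficient Conditions for Existence without a Mediator

**Claim 3.3** *Every set that blocks a Nash equilibrium contains the vertices of a helping cycle.*

**Proof:** Let $S$ block the equilibrium $p$. If some $i\in S$ is helped by no member of $S$, then $u_i(1_S,p_{-S})\le u_i(p)$. Moreover $u_i(p)\le0$, because $p_i<1$. This contradicts blocking. So every member has a helper in $S$, and following help arcs backwards produces a cycle. □

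**Claim 3.4** *Suppose $N$ is partitioned into sets $L$ and $M$, with every help arc inside a part and every harm arc between the parts. Then a pure semi-strong Nash equilibrium exists and can be found in polynomial time.*

**Proof:** A player's gain is nondecreasing in the participation of his own part and nonincreasing in that of the other part.

Call $X\subseteq L$ *viable against* $Y\subseteq M$ if $u_i(X\cup Y)>0$ for all $i\in X$. The empty set is viable and unions of viable sets are viable, so there is a largest viable set $\Phi(Y)$. To find it, start from $L$ and repeatedly delete a player whose gain is nonpositive. No member of a viable set is ever deleted. Enlarging $Y$ can only shrink $\Phi(Y)$. Define $\Psi(X)\subseteq M$ symmetrically.

The map $\Phi\circ\Psi$ preserves inclusion. Iterating it from $\emptyset$ therefore reaches a fixed point $X$ within $|L|$ steps. Let $Y=\Psi(X)$, so that $X=\Phi(Y)$, and let $A=X\cup Y$. Every member of $A$ has positive gain, so the point mass on $A$ satisfies (I).

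Suppose $S$ violates (II). Then $S\cap A=\emptyset$, and $u_i(A\cup S)>0$ for all $i\in S$. By symmetry, assume that $T=S\cap L$ is nonempty. For $i\in T$ we have $u_i(A\cup T)\ge u_i(A\cup S)>0$. For $i\in X$ we have $u_i(A\cup T)\ge u_i(A)>0$. So $X\cup T$ is viable against $Y$, contradicting $X=\Phi(Y)$. □

### 3.3 Combining the Components

Order the components $C_1,\dots,C_m$ so that arcs between components go from earlier to later ones. Given distributions $\mu_1,\dots,\mu_{k-1}$ on subsets of the earlier components, the *induced game* on $C_k$ has gains

$$\bar u_i(B)=E[u_i(B\cup A_1\cup\dots\cup A_{k-1})],\qquad B\subseteq C_k,$$

where the sets $A_j\sim\mu_j$ are independent. Each help or harm arc of the induced game is an arc of the same kind in the original game.

**Claim 3.5** *If each $\mu_k$ satisfies (I) and (II) in its induced game, then the product of $\mu_1,\dots,\mu_m$ satisfies (I) and (II).*

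**Proof:** Gains in $C_k$ do not depend on later components, which gives (I). For (II), let $C_k$ be the first component that meets $S$, and put $T=S\cap C_k$. For every $i\in T$, independence gives

$$E[\mathbf 1_{A\cap S=\emptyset}\,u_i(A\cup S)]=\Pr[A\cap(S\setminus T)=\emptyset]\cdot E_{B\sim\mu_k}[\mathbf 1_{B\cap T=\emptyset}\,\bar u_i(B\cup T)].$$

The last factor is nonpositive for some $i\in T$. □

**Proof of Theorem 3.1:** We choose $\mu_1,\dots,\mu_m$ in order.

* Suppose $C_k$ has no odd cycle. Every closed walk in it decomposes into cycles, and so has an even number of harm arcs. Fix a root in $C_k$. All walks from the root to a given vertex have the same parity of harm arcs, as is seen by appending one fixed walk back to the root. Partitioning by this parity gives the hypothesis of Claim 3.4. Let $\mu_k$ be the pure equilibrium that the claim provides for the induced game.
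* Suppose $C_k$ has an odd cycle but no helping cycle. Let $\mu_k$ be any mixed Nash equilibrium of the induced game. It is semi-strong by Claim 3.3.
* Suppose $C_k$ is conflicted. Obtain $\mu_k$ from Theorem 3.2.

Claims 3.5 and 2.3 give part 1. If no component is conflicted, the result is a product distribution, which gives part 2. Part 3 follows from Claim 3.3. If there is no odd cycle, only the first case occurs and all the choices are pure, which gives part 4. □

## 4 When a Mediator Is Needed

A *pattern* $H$ is a finite directed graph with help and harm arcs, whose vertices are called *types*. Loops are allowed and count as cycles. A game *follows* $H$ if its players can be assigned types so that each arc of its interaction graph maps to an arc of the same kind in $H$. A type may have any number of players. The model of [10] is the pattern with one type and a harm loop.

### 4.1 A Classification of Patterns

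**Theorem 4.1** *Let $H$ be a pattern.*

1. *Every Nash equilibrium of every game following $H$ is semi-strong if and only if $H$ has no helping cycle.*
2. *Every game following $H$ has a semi-strong Nash equilibrium if and only if $H$ has no conflicted component.*

*Both statements remain true when restricted to additive games.*

**Proof:** A component of a game following $H$ maps into a single component of $H$. A helping cycle maps to a closed walk of help arcs, which contains a helping cycle. An odd cycle maps to a closed walk with an odd number of harm arcs, which contains an odd cycle. Both "if" directions now follow from Theorem 3.1.

Suppose $H$ has a helping cycle through a type $t$. Traversing it twice gives a closed walk $P$ of help arcs from $t$, of length $k\ge2$. Arrange $k$ distinct players in a cycle, with types following $P$. Give each the gain $a_j-\frac12$, where $j$ is his predecessor. The profile in which everyone pays is a Nash equilibrium, and the set of all players blocks it. This completes part 1.

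Now suppose the component of $t$ also contains an odd cycle. Walk from $t$ to that cycle and back, either with or without going around it. One of these two walks has an odd number of harm arcs. Repeating it three times gives a closed walk $Q$ from $t$ of length $\ell\ge2$. Its arcs have signs $\sigma_1,\dots,\sigma_\ell$, with $+1$ for help and $-1$ for harm, and their product is $-1$.

Create a player $w$ of type $t$. Create distinct players $r_1,\dots,r_{k-1}$ and $d_1,\dots,d_{\ell-1}$ with the types of the interior positions of $P$ and $Q$, respectively. Writing $r_0=d_0=w$, set

$$u_{r_j}=a_{r_{j-1}}-\tfrac34,\qquad u_{d_j}=\sigma_j\left(a_{d_{j-1}}-\tfrac12\right),\qquad u_w=\sigma_\ell\left(a_{d_{\ell-1}}-\tfrac12\right)+\tfrac14a_{r_{k-1}}.\tag{2}$$

This additive game follows $H$. Let $p$ be a Nash equilibrium.

Suppose $p_w\ne\frac12$, and let $\epsilon$ be the sign of $p_w-\frac12$. The players $d_1,\dots,d_{\ell-1}$ in turn have unique best responses, with $p_{d_j}-\frac12=\epsilon\sigma_1\cdots\sigma_j/2$. Hence $u_w(p)=-\epsilon/2+p_{r_{k-1}}/4$, which has sign $-\epsilon$. So $w$ is not best-responding.

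Therefore $p_w=\frac12$, and so $u_w(p)=0$. The players $r_1,\dots,r_{k-1}$ in turn strictly prefer to pay. The first term of $u_w(p)$ is thus zero. If $w,r_1,\dots,r_{k-1}$ all switch to playing, each gains $\frac14$. They block $p$, which completes part 2. □

The converse directions concern patterns, not individual graphs. For example, take three players such that $i$ helps $i+1$ and harms $i-1$ modulo 3, with no other arcs. This graph is conflicted, but each such game has a semi-strong Nash equilibrium. If $u_i(N)>0$ for all $i$, then everyone playing is one. Otherwise $N$ cannot block, and by Claim 3.3 no smaller set blocks a Nash equilibrium.

### 4.2 Computational Hardness

As in the reduction of [10] for pure equilibria, we let a formula switch a counterexample on and off. Here the reduction must also control mixed equilibria and respect the pattern.

**Theorem 4.2** *For every fixed pattern $H$ with a conflicted component, it is NP-hard to decide whether an additive game following $H$ has a semi-strong Nash equilibrium.*

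**Proof:** Take $t$, $P$ and $Q$ as above. We use two gates whose inputs and outputs are players of type $t$.

* A *negation gate* with input $v$ is a path $v=e_0,e_1,\dots,e_\ell$ with types along $Q$ and gains $u_{e_j}=\sigma_j(a_{e_{j-1}}-\frac12)$ for $j\ge1$. In equilibrium, its output $e_\ell$ pays if $p_v>\frac12$ and plays if $p_v<\frac12$.
* A *threshold gate* with input set $V$ and threshold $\theta$ is a path $e_1,\dots,e_k$ with types along $P$. Its gains are $u_{e_1}=\sum_{v\in V}a_v-\theta$ and $u_{e_j}=a_{e_{j-1}}-\frac12$ for $j>1$. In equilibrium, its output $e_k$ plays if $\sum_{v\in V}p_v>\theta$ and pays if this sum is below $\theta$.

Take a 3-SAT formula with $m$ clauses. For each variable, create literal players $v$ and $\bar v$, each the output of a negation gate whose input is the other. If either has probability different from $\frac12$, then both are pure and opposite. So in equilibrium $(p_v,p_{\bar v})$ is $(1,0)$, $(0,1)$ or $(\frac12,\frac12)$. Both pure choices extend to equilibria of this cycle.

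Pass each literal player through a threshold gate with $\theta=\frac34$. For each clause, feed the outputs for its literals to a gate with $\theta=\frac12$. Feed all clause outputs to a gate with $\theta=m-\frac12$, and negate its output to obtain a player $z$. In any equilibrium, $p_z=0$ if every clause has a literal whose player plays with probability one, and $p_z=1$ otherwise.

Finally, add a copy of game (2), with the gain of $r_1$ changed to $a_w+a_z-\frac74$. Since $z$ has type $t$, the whole game follows $H$. It is additive and has polynomial size.

If the formula is unsatisfiable, every equilibrium has $p_z=1$. The gains in the copy are then those of (2), so the equilibrium is blocked.

If the formula is satisfiable, set the variable cycles according to a satisfying assignment and let the other gates best-respond. Then $p_z=0$. Complete the profile with any Nash equilibrium of the game induced on the copy. The components of the whole game are the variable cycles, single players, and the copy. The first two kinds have no helping cycle. In the game induced on the copy, $r_1$ always has negative gain and so belongs to no blocking set, while the only helping cycle passes through $r_1$. By Claims 3.3 and 3.5, the profile is a semi-strong Nash equilibrium. □

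### 4.3 Coalition-Proof Equilibria

Recall the recursive definition of [2]. With one player, coalition-proof means optimal. With more, a profile is *self-enforcing* if its restriction to each proper coalition is coalition-proof in the game obtained by fixing everyone else. It is *coalition-proof* if it is self-enforcing and no self-enforcing profile is strictly better for all players.

**Corollary 4.3** *Part 2 of Theorem 4.1 and Theorem 4.2 also hold for mixed coalition-proof Nash equilibria.*

**Proof:** Restrictions of a semi-strong equilibrium are semi-strong, and self-enforcing profiles are Nash equilibria. By induction on the number of players, semi-strong equilibria are therefore coalition-proof.

In the negative instances above, every Nash equilibrium $p$ is blocked by the proper coalition $S=\{w,r_1,\dots,r_{k-1}\}$. With $p_{-S}$ fixed, the profile in which all of $S$ play is a semi-strong equilibrium of the game on $S$, and hence is self-enforcing there. It is strictly better than $p_S$ for every member. So $p$ is not coalition-proof. □

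## 5 Other Notions of Blocking

Definition 2.2 specifies when a coalition forms and which cost a deviator must beat. We show that the natural alternative to either choice destroys existence.

### 5.1 Coalitions That Form in Advance

Say that a nonempty set $S$ blocks a correlated equilibrium *ex ante* if

$$E[u_i(A\cup S)]>E[a_iu_i(A)]\quad\text{for all } i\in S.$$

The members of $S$ decline to hear the mediator and all play. The right side is nonnegative, so none of them then prefers to pay.

**Theorem 5.1** *There is a ten-player pay or play game in which every correlated equilibrium is blocked ex ante.*

**Proof:** There are players $i$ and $i'$ for each $i\in\mathbb Z_5$. Put $b_i=1-a_i$ and $t_i=a_{i'}-\frac12$. For $0<q<1$, define

$$f_i(b)=-2b_{i+1}-b_{i-1}-3b_{i-1}b_{i-2}+30(b_{i+2}+b_{i-2}),$$

$$u_i=t_i+q^2f_i(b),\qquad u_{i'}=b_i-q.$$

We show that every sufficiently small $q$ works. Otherwise, take unblocked correlated equilibria along a sequence $q\to0$.

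The two obedience constraints of $i'$ give

$$E[t_i(b_i-q)]\ge\tfrac12\,|E[b_i]-q|.\tag{3}$$

Since $b_i-q=(1-q)b_i-q(1-b_i)$, the obedience constraints of $i$ give $E[(b_i-q)u_i]\le0$. The left side of (3) is therefore $O(q^2)$, and $E[b_i]=q+O(q^2)$.

Pass to a subsequence along which $\Pr[b=\beta]/q$ converges to some $\delta(\beta)\ge0$ for each nonzero $\beta\in\{0,1\}^5$. Write $\langle\varphi\rangle=\sum_{\beta\ne0}\delta(\beta)\varphi(\beta)$. Then $\langle b_i\rangle=1$.

Using (3), then $E[(1-b_i)u_i]\ge0$, we get

$$(1-q)E[b_it_i]\ge qE[(1-b_i)t_i]\ge-q^3E[(1-b_i)f_i].$$

The last expression is $O(q^4)$, because $f_i(0)=0$ and $\Pr[b\ne0]=O(q)$.

For $S\subseteq\mathbb Z_5$, let $b^S$ be $b$ with the coordinates in $S$ set to zero. The ex ante improvement of a member $i\in S$ is

$$E[b_it_i]+q^2E[f_i(b^S)-f_i(b)+b_if_i(b)].$$

Divide by $q^3$ and let $q\to0$. Since no set blocks, each nonempty $S\subseteq\mathbb Z_5$ has a member $i$ with

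$$\langle f_i(b^S)-f_i(b)\rangle+\langle b_if_i\rangle\le0.\tag{4}$$

Let $x_i=\langle b_ib_{i+1}\rangle\in[0,1]$ and $y_i=\langle b_{i-1}b_{i+1}\rangle$. As $30b_{i-2}\ge3b_{i-1}b_{i-2}$, we have

$$\langle b_if_i\rangle\ge-2x_i-x_{i-1}+30y_{i+1}.$$

Condition (4) for $S=\{i\}$ now gives $y_{i+1}\le0.1$ for all $i$. The pointwise inequality $b_i(b_{i-1}+b_{i+1})\le b_i+b_{i-1}b_{i+1}$ then gives $x_{i-1}+x_i\le1.1$.

For $S=\{i,i+1\}$, the first term of (4) is $2$ for player $i$ and $1+3x_{i-1}$ for player $i+1$. Hence

$$2x_i+x_{i-1}\ge2\qquad\text{or}\qquad2x_{i+1}+x_i-3x_{i-1}\ge1.$$

In the first case, $x_i\ge0.9$ and $x_{i-1}\le0.2$. In both cases, therefore, $2x_{i+1}+x_i-3x_{i-1}\ge0.3$. Summing over $i\in\mathbb Z_5$ gives $0\ge1.5$, a contradiction. □

### 5.2 The Pooled Benchmark

One could modify Definition 2.2 so that each deviator compares with his cost in $G_{S,R}$ when all of $S$ obey. We call this the *pooled benchmark*. It does not extend Definition 2.1. In the monotone game $u_1=1-2a_2$, $u_2=1-2a_1$, the equilibrium $(\frac12,\frac12)$ is semi-strong, yet two players who learn that both were told to play would rather randomize again.

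**Theorem 5.2** *There is a four-player pay or play game in which every correlated equilibrium has a profitable deviation under the pooled benchmark.*

**Proof:** Players 1 and 2 are partners, as are players 3 and 4. Put $s=2a_4-1$ and $r=1-2a_1$. When a player's partner plays, his gain is $s$ if he is player 1 or 2, and $r$ if he is player 3 or 4. When his partner pays, his gain is $-4$, with one exception: $u_3(A)=1$ when $A\setminus\{3\}=\{2\}$.

Suppose a correlated equilibrium $\mu$ has no profitable deviation. The two benchmarks agree when $R=\emptyset$, so $\mu$ satisfies (I) and (II). Let $\pi$ be the probability that some pair of partners act differently, and let $W=E[a_1a_2s+a_3a_4r]$. Summing (I) over the four players gives $2W\ge3\pi$.

Condition (II) for the two pairs gives $E[(1-a_1)(1-a_2)s]\le0$ and $E[(1-a_3)(1-a_4)r]\le0$. Subtracting these quantities from $W$ yields

$$W\le E[(a_1+a_2-1)s+(a_3+a_4-1)r].$$

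The integrand is zero when both pairs agree, and at most 1 otherwise. So $W\le\pi$, which forces $\pi=0$.

Conditions (I) for players 1 and 4, and (II) for the two pairs, now read

$$\mu(\{1,2\})\le\mu(N)\le\mu(\{3,4\})\le\mu(\emptyset)\le\mu(\{1,2\}).$$

All four probabilities are therefore $\frac14$.

When player 1 is told to play and player 3 to pay, the two infer that $A=\{1,2\}$. Obeying costs them $h_1+1$ and $h_3$. If both switch, the set of those who play becomes $\{2,3\}$, and their costs are $h_1$ and $h_3-1$. Both are then best-responding, so this is a profitable deviation. □

## 6 Examples: Vaccination and Rival Platforms

**Vaccination with attackers.** Add potential attackers to a vaccination game, each of whom may abstain at a fixed cost. Suppose unvaccinated nodes harm one another and help attackers, while attackers harm nodes and compete with one another. The costs are not monotone, so [10] does not apply. There is no helping cycle, so every Nash equilibrium is semi-strong. If attackers may instead help one another, the pattern becomes conflicted, and some games following it have no semi-strong Nash equilibrium.

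**Rival platforms.** Each member of two populations decides whether to join his population's platform. Members help their own platform and harm the other. This pattern has helping cycles but no odd cycle. Some Nash equilibria may be blocked, but a pure semi-strong equilibrium can always be found in polynomial time.

## 7 Conclusions

The fixed-cost option alone guarantees an interim semi-strong correlated equilibrium. For Nash equilibria, monotonicity can be replaced by the absence of conflicted components, and no weaker condition on patterns suffices. Two questions remain open. We do not characterize the individual interaction graphs, with one player per vertex, that guarantee a semi-strong Nash equilibrium. Our mediator also uses exponentially many weights, and we do not know whether a compact one always exists for succinctly represented games.
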